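# How Many Partitions Can Trap Hartigan's k-Means Algorithm? A Sharp Bound for Every Data Set

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional noise can make nearly every partition a fixed point of Lloyd's $k$-means algorithm. We ask whether any data set can do the same to Hartigan's algorithm. For every set of $n$ points, in every dimension, we prove that the fraction of partitions into $K$ clusters that are strict Hartigan fixed points is $O_K(n^{-(K-1)/2})$. This order is optimal for every $K$, and we also give a sharp version that allows ties. The extremal geometry is produced by a routine preprocessing step: subtracting batch means from high-dimensional noise. After this step, Hartigan's algorithm can change a vanishing fraction of its initial labels and stop at chance accuracy, although the $k$-means optimum is the correct partition.

## 1 Introduction

The $k$-means problem is usually attacked by local search. Lloyd's algorithm (Lloyd, 1982) sends every sample to its nearest centroid. Hartigan's algorithm (Hartigan, 1975) moves one sample at a time and accounts for the effect of the move on the centroids.

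Lederman et al. (2026) showed how much this difference can matter. In a noisy two-component Gaussian mixture of sufficiently high dimension, nearly all partitions are fixed points of Lloyd's algorithm, while no incorrect partition is a fixed point of Hartigan's.

Their guarantee rests on a cancellation that is specific to isotropic noise. This leaves the possibility that some other data set freezes Hartigan's algorithm just as completely. In this paper, we determine how far any data set can go in that direction.

### 1.1 Main Results

The precise statements are Theorems 3.2, 3.7 and 3.9 and Proposition 3.8. A fixed point is *strict* if every single-sample move increases the loss. When the data have a joint density, almost surely every fixed point is strict.

**Theorem 1.1 (Informal).** Fix $K\ge2$.

1. The largest possible fraction of partitions that are strict Hartigan fixed points, over all data sets of size $n$ in all dimensions, is
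$$\Theta_K\big(n^{-(K-1)/2}\big).$$
For $K=2$, it lies between $(\sqrt{2/\pi}-o(1))/\sqrt n$ and $5/\sqrt n$.
2. If ties are allowed, the fraction is $O_K(q^{-(K-1)/2})$. Here $q$ is the number of samples that must be deleted to make any two segments with four distinct sample endpoints orthogonal.
3. In a high-noise, high-dimensional mixture of two Gaussians, suppose that the samples are centered within batches of size $b$. From a random partition, Hartigan's algorithm can then stop at chance accuracy after $O(n/\sqrt b)$ moves, while the optimal partition is correct.

Thus the scarcity of Hartigan fixed points needs no model. Recovery of the classes does need one, and batch centering is enough to destroy it.

### 1.2 Prior Art

Telgarsky and Vattani (2010) and Slonim et al. (2013) showed that Hartigan fixed points are Lloyd fixed points. In low dimension, their number can therefore be bounded by counting Voronoi partitions (Inaba et al., 1994). In high dimension the inclusion gives nothing, by the results of Silva-Sánchez and Lederman (2025) and Lederman et al. (2026). Other recent work treats running time (Manthey and van Rhijn, 2024) and two-sample moves (Lyu et al., 2026). We know of no earlier dimension-free bound beyond the trivial fraction of about $1/K$.

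The closest mathematical result is Spink's (2016) proof of Holzman's conjecture on local maxima of quadratic functions on the Boolean cube (Fact A.2). It does not apply directly, since the $k$-means loss divides by the cluster sizes. We use it for $K=2$, together with Dinkelbach's (1967) linearization of a ratio.

For general $K$ we use a different argument. One part extends the chain argument behind the Littlewood–Offord inequality of Erdős (1945). Another counts solutions by predicting some coordinates from the others, in the spirit of Paturi et al. (1997).

Batch correction is known to correlate samples and distort later inference (Li et al., 2023). Its effect on Hartigan's algorithm appears to be new.

## 2 Preliminaries

### 2.1 The k-Means Problem and Hartigan's Algorithm

Let $x_1,\dots,x_n\in\mathbb R^d$. A nonempty set $C\subseteq[n]$ with centroid $\mu_C$ has cost
$$W(C)=\sum_{i\in C}\|x_i-\mu_C\|^2=\frac1{|C|}\sum_{\{i,j\}\subseteq C}\|x_i-x_j\|^2 .$$
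We set $W(\emptyset)=0$. A labeling $s\in[K]^n$ has clusters $C_k=\{i:s_i=k\}$ and loss $\sum_kW(C_k)$.

A *move* relabels one sample that is not alone in its cluster. Hartigan's algorithm sweeps repeatedly through the samples, making the best move for each one if that move strictly lowers the loss. A *fixed point* is a labeling with no empty cluster and no move that lowers the loss.

Fractions of partitions are expressed as probabilities for a uniform $s\in[K]^n$. Each partition corresponds to $K!$ labelings, and labelings with an empty cluster are exponentially rare. Constants in $\lesssim$ depend only on $K$.

### 2.2 Additional Notation

For distinct $i,j\notin C$, define the *insertion cost* and the *interaction*
$$h_i(C)=W(C\cup\{i\})-W(C),\qquad I_{ij}(C)=h_i(C\cup\{j\})-h_i(C).$$
For a labeling $s$, put
$$h_i^k=h_i(C_k\setminus\{i\}),\qquad I^k_{ij}=I_{ij}(C_k\setminus\{i,j\}),\qquad \mathrm{sp}_i=\max_kh_i^k-\min_kh_i^k .$$
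The $h_i^k$ are Hartigan's weighted squared distances. They do not depend on $s_i$, and at a fixed point $s_i$ minimizes them. Changing $s_j$ from $k$ to $k'$ subtracts $I_{ij}^k$ from $h_i^k$, adds $I_{ij}^{k'}$ to $h_i^{k'}$, and leaves the other costs of $i$ unchanged.

On a regular simplex all partitions have the same loss, so any bound that allows ties must measure the distance from such configurations.

**Definition 2.1.** A set of samples is *orthocentric* if $\langle x_i-x_j,x_l-x_{l'}\rangle=0$ for all four distinct indices in it. We write $q$ for the least number of samples whose deletion leaves an orthocentric set.

### 2.3 The Observational Model

Only Theorem 3.9 uses a model. It adds batches to that of Lederman et al. (2026).

**Model 2.2 (Batch-centered mixture).** The samples form $g=n/b$ batches of even size $b$. In each batch, a uniformly random half has class $z_i=1$ and the other half has class $z_i=-1$. A sample in batch $B$ is
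$$x_i=\mu_{z_i}+\beta_B+\xi_i,\qquad \mu_{\pm1}\sim\mathcal N(0,\tau^2\mathrm{Id}),\quad \xi_i\sim\mathcal N(0,\sigma^2\mathrm{Id}).$$
All random choices are independent, and the shifts $\beta_B$ are arbitrary. Before clustering, each batch has its empirical mean subtracted.

Centering removes the shifts exactly and preserves the difference between the class means.

## 3 Analytical Apparatus

For fixed points to be numerous, many samples must be able to take any of the $K$ labels. The $K$ costs of such a sample must nearly tie. This imposes $K-1$ constraints, each of probability about $n^{-1/2}$. The difficulty is that interactions depend on the partition and may span arbitrarily many scales. Proofs are in Appendices B and C.

### 3.1 Interactions Between Samples

**Lemma 3.1.** For distinct $i,j,l\notin C$,
$$(|C|+2)\,I_{ij}(C)=\|x_i-x_j\|^2-h_i(C)-h_j(C),\tag{1}$$
$$I_{ij}(C\cup\{l\})-I_{ij}(C)=-\frac{I_{ij}(C)+I_{il}(C)+I_{jl}(C)}{|C|+3}.\tag{2}$$

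By (2), interactions change slowly compared with the largest one. By (1), two samples whose costs nearly tie interact in nearly the same way in every cluster.

### 3.2 Two Clusters

For two clusters, a short separate argument gives an explicit constant.

**Theorem 3.2.** For $K=2$ and every data set, $\mathbb P(s\text{ is a strict fixed point})\le5/\sqrt n$.

### 3.3 Any Number of Clusters

#### 3.3.1 Revealing the Largest Interaction First

Fix $V_0\subseteq[n]$ of size $N\le n/(100K)$, with $N$ large in terms of $K$. A probability is *negligible* if it is $\lesssim e^{-N^c}$ for some $c=c(K)>0$.

We explore a uniform labeling as follows. First reveal the labels outside $V_0$. Abort if some label appears there fewer than $n/(2K)$ times, which has negligible probability. Otherwise run $\lfloor N/10\rfloor$ *stages*.

The labels revealed before a stage form its *node*. Let $V$ be the set of unrevealed samples. Given the node, their labels are independent and uniform. A bar denotes conditional expectation given the node. Put
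$$\eta=\max\{|\bar I^k_{ll'}|:k\in[K],\ l\ne l'\in V\}.$$
The stage chooses, by a fixed rule, a *pivot pair* $(i,j)$ attaining this maximum. It reveals $s_j$ and then $s_i$.

We use three terms at each node.

- A completion of the node is *typical* if $|I^k_{ll'}-\bar I^k_{ll'}|\le N^{-1/3}\eta$ and $|h_l^k-\bar h_l^k|\le N^{2/3}\eta$ for all $k$ and all distinct $l,l'\in V$.
- A sample $l\in V$ is *biased* if $\max_k\bar h_l^k-\min_k\bar h_l^k>2N^{2/3}\eta$.
- The node is *regular* if $\eta>0$, at most $\sqrt N$ samples are biased, and neither pivot is biased.

A fixed point is *good* if its exploration does not abort, it is typical at each of its nodes, and at most $\sqrt N$ of these nodes are irregular.

**Lemma 3.3 (Control at a node).**

(a) On every completion, $|I^k_{ll'}|\le2\eta$ for $l,l'\in V$. Changing one label in $V$ changes each such interaction by at most $\eta/N$, and each $h_l^k$ with $l\in V$ by at most $2\eta$.

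(b) A uniform completion is atypical with negligible probability.

(c) Suppose that the node is regular, $l\ne i$ is unbiased, and $1\le m\le N^{1/10}$. If $\varepsilon\bar I^{k_0}_{il}\ge\eta/m$ for some $k_0$ and some sign $\varepsilon$, then $\varepsilon I^k_{il}\ge\eta/(8Km)$ for every $k$ and every typical completion.

(d) The fixed points that have $\eta>0$ at every node but are not good have negligible probability.

#### 3.3.2 Near-Ties Are Rare

Let $H_m=\{l\in V\setminus\{i\}:\max_k|\bar I^k_{il}|\ge\eta/m\}$. The node is *$m$-dense* if $|H_m|\ge N/m$.

**Lemma 3.4.** At a regular $m$-dense node with $1\le m\le N^{1/10}$,
$$\mathbb P(\mathrm{sp}_i\le3m\eta\mid\text{node})\lesssim m^{3K}N^{-(K-1)/2}.$$

#### 3.3.3 Without Near-Ties, Labels Can Be Predicted

Let $r_0$ be a large constant depending on $K$, and let $r_1=\lfloor\frac1{10}\log_2N\rfloor$. Choose consecutive windows of stages in the order
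$$J_{r_1},J_{r_1-1},\dots,J_{r_0},\qquad |J_r|=\lfloor N/(20r^2)\rfloor .$$
In window $J_r$ we take $m=2^r$. A stage of this window is *critical* for $s$ if its node is regular and $m$-dense and $\mathrm{sp}_i(s)\le m\eta$. The window is critical if at least half of its stages are.

For $T\subseteq V_0$, the *$T$-observer* is told all labels outside $T$ in advance, and learns those in $T$ when the exploration reveals them.

**Lemma 3.5.** For each $r\in[r_0,r_1]$ and $T\subseteq V_0$ there is a function $Z_{r,T}(s)\ge0$ with the following properties, where $m=2^r$.

(a) Its conditional mean, given what the $T$-observer knows just before $J_r$, is $1$.

(b) Let $s$ be a good fixed point for which $J_r$ is not critical. Let $T$ contain each element of $V_0$ independently with probability $m^{1/3}/N$. With probability at least $1/2$ over $T$,
$$|T|\le\sqrt m\quad\text{and}\quad Z_{r,T}(s)\ge\exp(m^{1/4}).$$

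The gain $\exp(m^{1/4})$ outweighs the loss $m^{3K}$ in Lemma 3.4. Summing over scales therefore costs only a constant.

**Proposition 3.6.** $\mathbb P(s\text{ is a fixed point and }\eta>0\text{ at all its nodes})\lesssim N^{-(K-1)/2}$.

**Theorem 3.7 (Main result).** For every $K\ge2$ and every data set in any dimension:

(a) $\mathbb P(s\text{ is a strict fixed point})\lesssim n^{-(K-1)/2}$.

(b) $\mathbb P(s\text{ is a fixed point})\lesssim(q+1)^{-(K-1)/2}$.

### 3.4 Extremal Data and Batch Centering

**Proposition 3.8 (Sharpness).** For fixed $K$ and $n\to\infty$, there are data sets with
$$\mathbb P(s\text{ is a strict fixed point})\ge(1-o(1))\,K^{K/2}(2\pi n)^{-(K-1)/2}.$$
The dependence on $q$ in Theorem 3.7(b) is also optimal up to a constant.

For even $n$, the example consists of two congruent regular simplices with a common center, lying in orthogonal subspaces. Up to scale, this is the limit as $d\to\infty$ of Gaussian noise centered in two equal batches. The next theorem shows that the resulting fixed points capture the algorithm even in the presence of a recoverable signal.

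**Theorem 3.9 (Failure after batch centering).** In Model 2.2, let $n\to\infty$ with either $b=n/2$ or $b=o(\sqrt{n/\log n})$. Assume
$$b\sqrt{n\log n}=o\big(\min\{\sigma^2/\tau^2,\sqrt d\}\big),\qquad \sigma^2/\tau^2=o\big(\sqrt{nd/\log n}\big).\tag{3}$$
Run Hartigan's algorithm with $K=2$, in any fixed sweep order, from an independent uniform labeling. With probability tending to one:

(a) The correct partition is the unique minimizer of the $k$-means loss.

(b) The algorithm makes no move after its first sweep, and its output misclassifies a fraction $1/2-o(1)$ of the samples.

The total number of moves is $O_{\mathbb P}(n/\sqrt b)$.

The second condition in (3) matches the order of the exact recovery threshold of Ndaoud (2022).

For example, take $\tau=1$, $b=n/2$, $\sigma^2=n^2$, $d=n^8$ and no batch shifts. On the raw samples, Corollary 3.12 of Lederman et al. (2026) guarantees recovery from every initial partition. On the same samples after centering, the algorithm makes $O_{\mathbb P}(\sqrt n)$ moves and fails. Small batches need much milder parameters: $b\asymp\log n$, $\sigma^2=n^{3/4}$ and $d\asymp n^{1.1}$ satisfy (3).

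## 4 Discussion and Conclusions

Apart from ties on nearly orthocentric data, no data set can make a constant fraction of the partitions fixed points of Hartigan's algorithm. This separates it from Lloyd's algorithm for every number of clusters, without distributional assumptions.

Rare fixed points can still lie close to almost every starting point. Centering makes the samples of a batch repel one another. Hartigan's algorithm responds by spreading each batch evenly over the clusters, and then stops.

Two questions remain open. We do not know whether the constant in Proposition 3.8 is optimal, and the constant in our proof of Theorem 3.7 is very large. We also do not know whether, with a random start and a random sweep order, every data set without ties requires $\Omega(\sqrt n)$ moves.

# Appendix

Appendix A lists the published results that we use. Appendix B proves the upper bounds, and Appendix C treats the examples.

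## A Standard Results

**Fact A.1 (de Bruijn et al., 1951).** The cube $\{0,1\}^u$ can be partitioned into $\binom u{\lfloor u/2\rfloor}\le2^u/\sqrt{u+1}$ chains, in which each step changes one $0$ to a $1$. In particular, an antichain has at most this many elements (Sperner's theorem).

**Fact A.2 (Spink, 2016).** A real polynomial of degree at most two has at most $\binom u{\lfloor u/2\rfloor}$ strict local maxima on $\{0,1\}^u$.

**Fact A.3 (McDiarmid, 1989; Hoeffding, 1963).** If a function $f$ of $u$ independent variables changes by at most $a$ when one variable changes, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-2t^2/(ua^2)}$. Also, the moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement.

**Fact A.4 (Vershynin, 2018, Theorems 2.8.1 and 4.6.1).** Let $\Xi$ be a $d\times n$ matrix of independent $\mathcal N(0,\sigma^2)$ entries, with $d\ge n$, and let $\Gamma=\Xi^\top\Xi-d\sigma^2\mathrm{Id}$. For fixed unit vectors $u,v$, with probability $1-O(n^{-10})$,
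$$|u^\top\Gamma v|\lesssim\sigma^2\sqrt{d\log n},\qquad\|\Gamma\|\lesssim\sigma^2\sqrt{nd}.$$

## B Proofs of the Upper Bounds

### B.1 Proof of Lemma 3.1

Put $a=|C|$. Since $|C|W(C)$ is a sum over pairs,
$$(a+2)W(C\cup\{i,j\})-(a+1)\big[W(C\cup\{i\})+W(C\cup\{j\})\big]+aW(C)=\|x_i-x_j\|^2 .$$
Substituting the definitions of $h_i$, $h_j$ and $I_{ij}$ gives (1). Subtracting (1) for $C$ from (1) for $C\cup\{l\}$ gives
$$(a+3)I_{ij}(C\cup\{l\})-(a+2)I_{ij}(C)=-I_{il}(C)-I_{jl}(C),$$
which is (2). ∎

### B.2 Proof of Theorem 3.2

We may assume $n>25$. Use labels $\pm1$, center the data, and set aside the $2n$ labelings with a singleton cluster.

Put $A_{ij}=\langle x_i,x_j\rangle$ and $\kappa(s)=\sum_is_i$. The loss equals
$$\sum_i\|x_i\|^2-n\lambda(s),\qquad\lambda(s)=\frac{s^\top As}{n^2-\kappa(s)^2}.\tag{4}$$
Let $Q_\lambda(t)=t^\top At-\lambda\,(n^2-\kappa(t)^2)$. If $s$ is a strict fixed point and $\lambda=\lambda(s)$, then $Q_\lambda(s)=0$, and flipping any one label makes $Q_\lambda$ negative. Write $s^S$ for $s$ flipped on a nonempty set $S$. Expanding the quadratic gives
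$$Q_\lambda(s^S)<8\sum_{\{i,j\}\subseteq S}(A_{ij}+\lambda)s_is_j.\tag{5}$$

Let $p=\lfloor n/3\rfloor$. Let $\lambda^*$ be the least $\lambda$ for which the graph $\{ij:A_{ij}+\lambda\ge0\}$ has a matching with $p$ edges, and fix such a matching.

*Fixed points with $\lambda(s)\ge\lambda^*$.* Condition on which matched pairs have opposite labels, and on all labels outside these pairs. What remains is a uniform point of a cube of dimension $u\sim\mathrm{Bin}(p,1/2)$, whose edges swap the labels of one pair. On this cube $\kappa$ is constant.

By (5), each fixed point under consideration is a strict local maximum of $t^\top At$ on this cube. By Fact A.2, their total probability is at most
$$\mathbb E(u+1)^{-1/2}\le\big(\mathbb E(u+1)^{-1}\big)^{1/2}\le\sqrt{2/(p+1)}\le\sqrt{6/n}.$$

*Fixed points with $\lambda(s)<\lambda^*$.* The graph $\{ij:A_{ij}+\lambda^*>0\}$ has no matching with $p$ edges. Deleting the vertices of a maximal matching leaves a set $Y$, of size at least $n/3$, on which $A_{ij}+\lambda^*\le0$ for all $i\ne j$.

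Suppose two of these fixed points, $s\ne s'$, agree outside $Y$ and are comparable coordinatewise. Then (5) gives $Q_{\lambda(s)}(s')<0$, that is, $\lambda(s')<\lambda(s)$. By symmetry, $\lambda(s)<\lambda(s')$, a contradiction. Given the labels outside $Y$, these fixed points therefore form an antichain. By Fact A.1, their probability is at most $\sqrt{3/n}$.

Finally, $(\sqrt6+\sqrt3)/\sqrt n+2n2^{-n}\le5/\sqrt n$. ∎

### B.3 Proof of Lemma 3.3

(a) Let $M$ be the maximum of $|I^k_{ll'}|$ over all $k$, all pairs in $V$ and all completions. Apply (2) to three samples of $V$, with $C$ a cluster from which those three have been removed. Each term on the right is an interaction at some completion, and $|C|\ge n/(2K)$.

Thus one label changes an interaction by at most $6KM/n$. It follows that $M\le\eta+6KMN/n\le\eta+0.06M$. Hence $M\le2\eta$ and $6KM/n\le\eta/N$. A cost changes by at most one interaction, so by at most $2\eta$.

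(b) Use (a), Fact A.3 and a union bound over $O(KN^2)$ quantities.

(c) Consider a typical completion. Since $i$ and $l$ are unbiased, each of $h_i(C_k\setminus\{i,l\})$ and $h_l(C_k\setminus\{i,l\})$ varies over $k$ by at most $4N^{2/3}\eta+4\eta$.

Put $a_k=|C_k\setminus\{i,l\}|+2\in[n/(2K),n]$. By (1), the product $a_kI^k_{il}$ varies over $k$ by at most $9N^{2/3}\eta$. Typicality gives $\varepsilon I^{k_0}_{il}\ge\eta/(2m)$. Therefore
$$\varepsilon a_kI^k_{il}\ge\frac{n\eta}{4Km}-9N^{2/3}\eta\ge\frac{n\eta}{8Km}.$$

(d) In a typical fixed point, a biased sample $l$ cannot take a label maximizing $\bar h_l^k$. This forbidden label is determined by the node.

At a node with more than $\sqrt N$ biased samples, all of them avoid their forbidden labels with probability at most $(1-1/K)^{\sqrt N}$. A stage with a biased pivot reveals a forbidden label with conditional probability at least $1/K$. Passing more than $\sqrt N$ such stages therefore has probability at most $(1-1/K)^{\sqrt N}$. Combine these bounds with (b) and a union bound over the stages. ∎

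### B.4 Proof of Lemma 3.4

Remove the biased samples from $H_m$ and keep those with the more frequent sign $\varepsilon$ in Lemma 3.3(c). At least $N/(3m)$ samples remain. On typical completions, each satisfies
$$\varepsilon I^k_{il}\ge\delta:=\eta/(8Km)\quad\text{for all }k.$$
Divide them into sets $U_1,\dots,U_{K-1}$, each of size at least $N/(4Km)$. Put $U_k'=\{l\in U_k:s_l\in\{k,K\}\}$. Except with negligible probability, $|U'_k|\ge N/(4K^2m)$ for every $k$.

Given the sets $U_k'$ and all labels outside them, the completion is uniform on $\prod_{k<K}\{k,K\}^{U'_k}$. Partition each factor into chains by Fact A.1. This partitions the product into boxes, in which increasing the coordinate $u_k$ moves one sample from cluster $K$ to cluster $k$. The number of boxes divided by the number of points is $\lesssim(m/N)^{(K-1)/2}$.

Each box has at most $(N+1)^{K-1}$ points. By Lemma 3.3(b), the boxes containing an atypical point have negligible total probability.

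In any other box, put $\phi_k=\varepsilon h_i^k$. For $k<K$, the function $\phi_k$ depends only on $u_k$ and increases by at least $\delta$ at each step. The function $\phi_K$ decreases in every coordinate.

Let $u,u'$ be points of the box with $\mathrm{sp}_i\le L:=3m\eta$. If $\phi_K(u')>\phi_K(u)+2L$, then $\phi_k(u')>\phi_k(u)$ for every $k<K$. This forces $u'>u$ coordinatewise, and hence $\phi_K(u')<\phi_K(u)$, a contradiction.

On such points, $\phi_K$ therefore lies in an interval of length $2L$, and each $\phi_k$ lies in an interval of length $4L$. The box contains at most $(4L/\delta+1)^{K-1}\lesssim m^{2(K-1)}$ of them. Multiplying by the number of boxes proves the lemma. ∎

### B.5 Proof of Lemma 3.5

**Step 1: The bets.** At a given stage, form $\hat s$ by replacing the labels in $(T\cap V)\setminus\{i,j\}$ with $1$. Put $\hat h^k=h_i^k(\hat s)$ and $\widehat{\mathrm{sp}}=\mathrm{sp}_i(\hat s)$. At the start of the stage, the observer knows these as functions of $s_j$.

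Set $\theta=m\eta$ at $m$-dense nodes and $\theta=\eta/10$ at other nodes. Let $\gamma=1/(4K^2)$. Define $Z_{r,T}$ as the product of the following factors over the regular nodes of $J_r$, an empty product being $1$.

- If $j\in T$ and the node is not $m$-dense, choose a value $k_j$ of $s_j$ that maximizes $\widehat{\mathrm{sp}}$. The factor is $1+\gamma$ if $s_j\ne k_j$, and $1-(K-1)\gamma$ otherwise.
- After $s_j$ is known, if $i\in T$ and $\widehat{\mathrm{sp}}>\theta/2$, choose $k_i$ maximizing $\hat h^k$. The factor is $K/(K-1)$ if $s_i\ne k_i$, and $0$ otherwise.

When a label in $T$ is revealed, it is uniform given the observer's knowledge. Each factor therefore has conditional mean $1$, which proves (a).

**Step 2: The observer's costs are accurate.** Fix $s$ as in (b). Its nodes do not depend on $T$. Put $p=m^{1/3}/N$ and consider two conditions.

1. $|T|\le\sqrt m$.
2. At each node of $J_r$ that is not $m$-dense and has a pivot in $T$, the set $T$ avoids $H_m\setminus\{j\}$.

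The first fails with probability at most $m^{-1/6}$. The second fails with probability at most $N\cdot2p\cdot pN/m=2m^{-1/3}$.

Assume both hold. We claim that at every stage of $J_r$ with a pivot in $T$,
$$|\hat h^k-h_i^k|\le\theta/10\quad\text{for all }k\text{ and every value substituted for }s_j.\tag{6}$$
At a dense node, Lemma 3.3(a) bounds the error by $2\eta\sqrt m$. At any other node, every altered sample $l$ lies outside $H_m$. Typicality of $s$ and Lemma 3.3(a) give, at all intermediate labelings,
$$|I^k_{il}|\le\eta/m+N^{-1/3}\eta+(|T|+1)\eta/N\le2\eta/m.$$
The error is then at most $2\eta/\sqrt m$. Both bounds imply (6) when $r_0$ is large.

**Step 3: The outcome of each bet.** A bet on $i$ never loses. Indeed, (6) and $\widehat{\mathrm{sp}}>\theta/2$ show that $k_i$ does not minimize $h_i^k$, whereas $s_i$ does.

A regular stage that is not critical is of one of two types.

*Type 1: $\mathrm{sp}_i>\theta$.* If $i\in T$, its bet is placed, by (6), and adds at least $w(i):=1/K$ to $\log Z_{r,T}$. If $j\in T$, its contribution is at least $w(j):=-1/(2K)$.

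*Type 2: $\mathrm{sp}_i\le\theta$.* The node is not dense, since the stage is not critical. By Lemma 3.3(c) with $l=j$ and parameter $1$, all the $I_{ij}^k$ have the same sign. By typicality, $|I_{ij}^{k_0}|\ge\eta/2$ for some $k_0$.

Changing $s_j$ from $k\ne k_0$ to $k_0$ thus changes $h_i^{k_0}-h_i^k$ by at least $\eta/2$ in absolute value. Some value of $s_j$ consequently gives $\mathrm{sp}_i\ge\eta/4$, and hence $\widehat{\mathrm{sp}}\ge0.23\eta$. The actual value gives $\widehat{\mathrm{sp}}\le0.12\eta$. If $j\in T$, its bet therefore wins and adds at least $w(j):=\gamma/2$.

Set $w=0$ on all other samples. Irregular stages carry no bets, and critical stages carry only bets on $i$. Hence
$$\log Z_{r,T}(s)\ge\sum_{l\in T}w(l).$$

**Step 4: The total gain.** The weights do not depend on $T$, and $|w|\le1$. Each regular noncritical stage has total weight at least $\gamma/2$, and there are at least $|J_r|/2-\sqrt N$ such stages.

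Thus $\sum_{l\in T}w(l)$ has mean $\gtrsim m^{1/3}/r^2$ and variance at most $m^{1/3}$. By Chebyshev's inequality, it exceeds $m^{1/4}$ except with probability $\lesssim r^4m^{-1/3}$. For large $r_0$, the three failure probabilities sum to less than $1/2$. ∎

### B.6 Proof of Proposition 3.6

By Lemma 3.3(d), it suffices to count good fixed points. Let $\mathcal G_r$ consist of those for which $r$ is the smallest index of a critical window. Let $\mathcal G_\infty$ consist of those with no critical window.

Since $\mathbb EZ_{r_1,T}=1$ for each $T$, Lemma 3.5 gives $\mathbb P(\mathcal G_\infty)\le2\exp(-2^{r_1/4})$, which is negligible. Lemma 3.4 and Markov's inequality give $\mathbb P(\mathcal G_{r_0})\lesssim N^{-(K-1)/2}$.

Now let $r>r_0$ and $m=2^r$, and fix $T$ with $|T|\le\sqrt m$. For $t\in J_r$, let $E_{t,T}$ be the event that node $t$ is regular and $m$-dense and that $\widehat{\mathrm{sp}}\le2m\eta$ at this stage. Lemma 3.3(a) gives
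$$|\widehat{\mathrm{sp}}-\mathrm{sp}_i|\le4\eta|T|\le m\eta.$$
So $E_{t,T}$ holds whenever stage $t$ is critical, and it implies $\mathrm{sp}_i\le3m\eta$.

The window $J_r$ precedes $J_{r-1}$, so the observer knows whether $E_{t,T}$ occurred before $J_{r-1}$ begins. By Lemmas 3.5(a) and 3.4,
$$\mathbb E\big[\mathbf 1_{E_{t,T}}Z_{r-1,T}\big]=\mathbb P(E_{t,T})\lesssim m^{3K}N^{-(K-1)/2}.$$

Average over $t\in J_r$ and over the random set $T$ of Lemma 3.5(b) for the index $r-1$, retaining only $|T|\le\sqrt m$. For $s\in\mathcal G_r$, at least half of the stages $t$ are critical, and $J_{r-1}$ is not critical. Therefore
$$\tfrac14\exp\big(2^{(r-1)/4}\big)\,\mathbb P(\mathcal G_r)\lesssim2^{3Kr}N^{-(K-1)/2}.$$
The series $\sum_r2^{3Kr}\exp(-2^{(r-1)/4})$ converges. ∎

### B.7 Proof of Theorem 3.7

Bounded values of $n$ or $q$ are absorbed in the constants.

(a) Take any $V_0$ with $N=\lfloor n/(100K)\rfloor$. At a node with $\eta=0$, Lemma 3.3(a) shows that all costs $h_l^k$ with $l\in V$ are constant over the completions. At most one completion is then a strict fixed point. Considering the first such node, these fixed points have total probability at most $K^{-4N/5}$. Proposition 3.6 bounds the rest.

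(b) Take a maximal family of disjoint quadruples that are not orthocentric. Deleting them leaves an orthocentric set, so the family has at least $q/4$ members. Let $V_0$ be the union of $\min\{\lceil q/4\rceil,\lfloor n/(400K)\rfloor\}$ of them. Then $N\gtrsim q$.

The stages reveal at most $N/5$ samples, so at every node $V$ contains one of these $N/4$ quadruples in full. Suppose that $\eta=0$, and let $C$ be the revealed part of cluster $1$. Lemma 3.3(a) and (1) give
$$\|x_l-x_{l'}\|^2=h_l(C)+h_{l'}(C)\qquad(l\ne l'\in V).$$
By polarization, $V$ is orthocentric, a contradiction. Hence $\eta>0$ at every node, and Proposition 3.6 applies. ∎

## C Proofs for the Extremal Examples

Throughout this appendix, $\Pi=\mathrm{Id}-\mathbf 1\mathbf 1^\top/n$.

### C.1 Proof of Proposition 3.8

For a nonzero $w\perp\mathbf 1$, let $x_i$ be the $i$th column of the projection $\Pi-ww^\top/\|w\|^2$. Write $w(C)=\sum_{i\in C}w_i$. A labeling with no empty cluster has loss
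$$\sum_i\|x_i\|^2-\sum_k\frac{\|\sum_{i\in C_k}x_i\|^2}{|C_k|}=n-K-1+\frac1{\|w\|^2}\sum_k\frac{w(C_k)^2}{|C_k|}.$$
If all $w(C_k)$ vanish, the labeling is a fixed point. It is strict when no entry of $w$ is zero.

For even $n$, take $n/2$ entries equal to each of $\pm1$. For odd $n$, take one entry $2$, $(n-3)/2$ entries $1$, and $(n+1)/2$ entries $-1$. Up to a bounded shift, $(w(C_k))_{k<K}$ is a difference of two independent multinomial vectors. Its covariance has determinant $(1+o(1))n^{K-1}K^{-K}$. By the local central limit theorem, it vanishes with probability $(1+o(1))K^{K/2}(2\pi n)^{-(K-1)/2}$.

For the second claim, take $2v$ entries equal to each of $\pm1$, and the rest zero. For distinct indices,
$$\langle x_i-x_j,x_l-x_{l'}\rangle=-(w_i-w_j)(w_l-w_{l'})/\|w\|^2.$$
Hence $v\le q\le4v$, while the fixed points have probability $\gtrsim v^{-(K-1)/2}$. ∎

### C.2 Proof of Theorem 3.9

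All estimates below hold with probability tending to one. Let $P$ be the projection that centers each batch. Then $Pz=z$ and $P\preceq\Pi$. Let $\nu=(\mu_1-\mu_{-1})/2$ and $\Lambda=\|\nu\|^2\asymp d\tau^2$. With $\Xi=(\xi_1,\dots,\xi_n)$ and $\Gamma$ as in Fact A.4, the centered data have Gram matrix
$$A=d\sigma^2P+\Lambda zz^\top+E,\qquad E=z\zeta^\top+\zeta z^\top+P\Gamma P,\qquad\zeta=P\Xi^\top\nu .$$
By (4), minimizing the loss means maximizing $F(s)=s^\top As/\|\Pi s\|^2$ over nonconstant $s\in\{\pm1\}^n$.

**Step 1: The optimum is correct.** Condition (3) implies $d\gg n\log n$. Gaussian tail bounds, Fact A.4 and (3) give
$$\|E\|+\|Ez\|_\infty\lesssim\sigma^2\sqrt{nd\log n}+n\sigma\sqrt{\Lambda\log n}=o(n\Lambda).$$
Write $\Pi s=\alpha z+v$ with $v\perp\mathbf 1,z$ and $|\alpha|\le1$. The vector $v$ is $s$ centered within each class. Since $s$ has entries $\pm1$, we have $\|v\|_1=\|v\|^2$. Using $P\preceq\Pi$,
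$$\begin{aligned}
\|\Pi s\|^2\big(F(z)-F(s)\big)&\ge\big(n\Lambda+z^\top Ez/n\big)\|v\|^2-2\alpha v^\top Ez-v^\top Ev\\
&\ge\|v\|^2\big(n\Lambda-2\|E\|-2\|Ez\|_\infty\big).
\end{aligned}$$
This is positive unless $s=\pm z$, which proves (a).

**Step 2: A run that ignores the data.** Put
$$\kappa_B=\sum_{i\in B}s_i,\qquad u_B=\kappa_B-\kappa/g,\qquad U(s)=\sum_Bu_B^2 .$$
Flipping $i\in B$ changes $U$ by $\Delta U=-4(s_iu_B-1+1/g)$.

Define a *reference run* with the same start and sweep order as the algorithm. For two batches, it flips $i$ exactly when $s_iu_B>0$. For small batches, it flips $i$ exactly when $s_i\kappa_B>0$.

In the first case, each flip lowers the integer $|u_1|=|u_2|$ by one. In the second, it lowers the even integer $|\kappa_B|$ by two. In both cases these quantities reach zero during the first sweep, and no flip follows. Writing $\kappa_B^0$ for the initial sums, the run makes at most $\frac12\sum_B|\kappa_B^0|$ flips. This bound has mean at most $n/(2\sqrt b)$.

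Throughout the run,
$$U\le\sum_B(\kappa_B^0)^2=O_{\mathbb P}(n),\qquad|\kappa|=O_{\mathbb P}(\sqrt{n\log n}).$$
For two batches, the bound on $\kappa$ follows from the number of flips. For small batches, the paths of the $\kappa_B$ are independent, symmetric under a change of sign, and bounded by $|\kappa_B^0|$. The bound then follows from Hoeffding's inequality for their signs and a union bound over time.

We claim that $\Delta U\le-2$ whenever the reference run flips, and $\Delta U\ge2$ whenever it does not. For two batches, this holds because $u_B$ is an integer. For small batches, it holds because $\kappa_B$ is even, $g\to\infty$ and $\kappa/g=o_{\mathbb P}(1)$.

**Step 3: Hartigan's algorithm follows the reference run.** Let $G=b(\Lambda zz^\top+E)/(d\sigma^2)$. Since $s^\top Ps=\|\Pi s\|^2-U(s)/b$, maximizing $F$ means minimizing
$$\Psi(s)=\frac{U(s)-s^\top Gs}{\|\Pi s\|^2}.$$
A flip lowers $\Psi$ exactly when
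$$\Delta U-\Delta(s^\top Gs)-\Psi(s)\,\Delta\|\Pi s\|^2<0.\tag{7}$$

The reference run visits at most $n+1$ labelings and is independent of $z$, $\nu$ and $\Xi$. By Fact A.3, all these labelings satisfy
$$|\langle z,s\rangle|\lesssim\sqrt{n\log n}.\tag{8}$$
Gaussian tail bounds, Fact A.4 and (3) then give, for all these labelings and all $i$,
$$|(Gs)_i|+|G_{ii}|\lesssim b\sqrt{n\log n}\,\Big(\frac{\tau^2}{\sigma^2}+\frac\tau\sigma\sqrt{\frac{\log n}d}+\frac1{\sqrt d}\Big)=o(1).$$
Consequently, $\Delta(s^\top Gs)=o(1)$ and $\Psi=O_{\mathbb P}(1)$, uniformly along the run. Moreover, $|\Delta\|\Pi s\|^2|\le4(|\kappa|+1)/n=o_{\mathbb P}(1)$.

The sign in (7) is therefore that of $\Delta U$. By induction, Hartigan's algorithm makes every decision that the reference run makes, including those of the final sweep without moves. The bound on the number of moves follows from Step 2, and (8) gives the misclassification rate in (b). ∎
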